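# Online Bin Packing with Bounded Predictions of Small Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Online Bin Packing problem, items arrive one at a time and must be placed irrevocably into as few unit bins as possible. In the model of *bounded predictions*, every size is announced beforehand, up to a known relative distortion $\delta$. Gehnen, Lotze and Rossmanith showed that an arbitrarily small distortion costs a factor of exactly 2 in the simple knapsack problem. For bin packing, the corresponding asymptotic ratio was known to lie between $4/3$ and $3/2$.

We study deterministic algorithms as $\delta\to0$ and find that the answer depends on the two sizes $1/3$ and $2/3$. If the prediction determines in which of the ranges $(0,\frac13]$, $(\frac13,\frac23]$, $(\frac23,1]$ each item lies, then the optimal asymptotic competitive ratio tends to exactly $4/3$. Without this information the problem is strictly harder: we prove a lower bound of $97/72>1.347$ for every $\delta>0$, and an upper bound of $7/5+O(\sqrt\delta)$. The gap between these last two bounds remains open.

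As a consequence, a constant number of advice bits gives an asymptotic ratio arbitrarily close to $4/3$ for classical online bin packing.

**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online problem, Bin Packing, Bounded Predictions, Advice

## 1 Introduction

An algorithm for Online Bin Packing receives items with sizes in $(0,1]$ and must assign each one to a bin of capacity 1 before it sees the next. The number of bins it uses is compared with that of an optimal packing. Without information about the future, the best asymptotic ratio lies between 1.54 and 1.58 [6, 7].

Often the list of items is known and only their exact sizes are not. Gehnen, Lotze and Rossmanith [9] analyzed the simple knapsack problem in this situation. Its competitive ratio is 1 when the announced sizes are exact, and it jumps to 2 as soon as any error is allowed. Such a jump is possible because an error in a size can change which solutions are feasible. Its height measures the part of the online difficulty that survives every improvement in the accuracy of the predictor.

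We ask for the height of this jump in bin packing. Planning with the largest possible sizes does not work. If all items are announced with size close to $1/2$, a safe plan gives each its own bin, although half as many bins may suffice. A good algorithm has to follow a plan for some items and react to the actual sizes of others. The difficulty is that the optimal packing may mix the two groups freely.

We show that the ratio $4/3$ can be approached whenever the predictions are unambiguous about the thresholds $1/3$ and $2/3$. Ambiguity about every other threshold, including $1/2$, costs nothing further. Ambiguity about these two provably does.

## 2 Problem Definitions and Notation

We write $x$ both for an item and for its size.

▶ **Definition 1** (Online Bin Packing with Bounded Predictions). *Let $0<\delta<1$ and $r=\frac{1+\delta}{1-\delta}$. A* prediction *is a sequence of intervals $I_1,\dots,I_n\subseteq(0,1]$ with $\sup I_i\le r\inf I_i$. An instance $x_1,\dots,x_n$ is* consistent *with it if $x_i\in I_i$ for all $i$. An algorithm receives $\delta$ and the prediction, and must then pack a consistent instance online.*

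The intervals used in [9] are $[x_i^-,\min(1,rx_i^-)]$. Also allowing narrower intervals does not change the problem, since an algorithm can widen them.

▶ **Definition 2.** *A prediction is* resolved *if each of its intervals is contained in one of $(0,\frac13]$, $(\frac13,\frac23]$, $(\frac23,1]$.*

All algorithms are deterministic, and we do not restrict their running time. Let ALG and OPT be the numbers of bins used by an algorithm and by an optimal packing. The algorithm is *$c$-competitive* if $\mathrm{ALG}\le c\cdot\mathrm{OPT}+\alpha$, where $\alpha$ depends on neither the prediction nor the instance.

We call $x_i^+=\sup I_i$ the *maximum size* of $x_i$. Put $\eta=r-1$ and $\varepsilon=\sqrt\eta$, so that $x^+-\eta\le x\le x^+$. For the upper bounds we assume $\varepsilon\le1/100$. Note that $\varepsilon=O(\sqrt\delta)$.

Let $N$ be the least value of OPT over all consistent instances. Fix a *reference packing* of one such instance into $N$ bins. Both depend only on the prediction. We have $N\le\mathrm{OPT}$, and the maximum sizes in each reference bin sum to at most $r$. We write
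$$X\lesssim Y\quad\text{for}\quad X\le Y+O(\varepsilon N)+O(1),$$
where the hidden constants are absolute. Finally, $(y)_+=\max(y,0)$.

## 3 Related Work and Our Contributions

Predictions with a known multiplicative error were used for scheduling by Azar, Leonardi and Touitou [3] and for knapsack problems in [9]; see also [5]. The closest work to ours is by Gehnen and Usdenski [10], who introduced the model for bin packing. They prove a lower bound of $4/3$ for every $\delta>0$ and an upper bound of $3/2$ for $\delta\le1/35$. They also achieve $4/3$ when no more than two items can share a bin. Angelopoulos, Kamali and Shadkami [2] study a different model, in which the frequencies of a fixed finite set of sizes are predicted.

In the advice model, Boyar, Kamali, Larsen and López-Ortiz [8] obtain the ratio $3/2$ with logarithmic advice, and ratios arbitrarily close to $4/3$ with $2n+o(n)$ bits. The best published bound for constant advice that we know of is arbitrarily close to $1.47012$, due to Angelopoulos et al. [1]. Sublinear advice cannot give a ratio below $4-2\sqrt2$ [13].

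Table 1 summarizes our results.

**Table 1** Asymptotic competitive ratios. The first two rows give the limit as $\delta\to0$.

| Information | Earlier bounds | This paper |
|---|---|---|
| Resolved predictions | between $4/3$ and $3/2$ [10] | exactly $4/3$ (Theorems 9 and 14) |
| Arbitrary bounded predictions | between $4/3$ and $3/2$ [10] | between $97/72$ and $7/5$ (Theorems 12 and 15) |
| $O_\xi(1)$ advice bits, for any $\xi>0$ | at most $1.47012+\xi$ [1] | at most $4/3+\xi$ (Corollary 13) |

Thus the value $4/3$ from the two-item case of [10] remains the answer for arbitrary item sizes under resolved predictions, and it is not the answer in general.

We first show that a safe plan can fail only if there are many large items and little else. The small items then fit into few bundles. A two-phase algorithm packs the large items and delays placing them with the bundles. It either forms enough pairs or exposes enough conflicts to prove that OPT is large.

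Several ingredients are known. Reserving space for future large items, and identifying tight bins with few items as the main obstacle, both appear in [8]. Lemma 3 is a standard bound in the style of [12], and Lemma 4 uses the weighting method of [11]. Choosing item sizes by adaptive bisection is an established lower bound technique [4, 7].

Section 4 contains the structural lemmata, Section 5 the algorithms and Section 6 the lower bounds. Section 7 lists open problems.

## 4 Structural Observations

Most of our bounds on OPT come from the following observation.

▶ **Lemma 3.** *Let $H$ and $G$ be disjoint sets of items larger than $1/3$. If no item of $H$ fits with any other item of $H\cup G$, then $\mathrm{OPT}\ge|H|+|G|/2$.*

**Proof.** Among the items of $H\cup G$, a bin holds either one item of $H$ or at most two items of $G$. ◀

A *safe plan* is a packing that is feasible for the maximum sizes, and can therefore be followed online. For $a\le1/2$, let
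$$S(a)=\#\{x: x^+>1-a\}+\tfrac12\#\{x: a\le x^+\le1-a\}.$$
Put $\sigma=1/3$ if the prediction is resolved, and $\sigma=1/3-\varepsilon$ otherwise.

▶ **Lemma 4.** *There is a safe plan that uses at most $\frac43rN+2$ bins, or at most $S(a)+1$ bins for some $a\in(\sigma,\frac12]$.*

**Proof.** In this proof, sizes are maximum sizes unless stated otherwise. Run First Fit Decreasing, allowing at most two items larger than $\sigma$ in a bin. Let $y$ be the item that opens the last bin, and consider the other bins at that moment. All their items have size at least $y$.

If $y>\sigma$, put $a=\min(y,1/2)$. Each of these bins holds an item larger than $1-a$ or two items of size at least $a$. Hence there are at most $S(a)$ of them.

If $y\le\sigma$, each of them has load greater than $1-y$. For $y\le1/4$ the claim follows, because the total size is at most $rN$. For $y>1/4$, assign the following weights, with weight 0 for items smaller than $y$.

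| Size | $[y,\frac{1-y}2]$ | $(\frac{1-y}2,\frac12]$ | $(\frac12,1-y]$ | $(1-y,1]$ |
|---|---|---|---|---|
| Weight | $1/3$ | $1/2$ | $2/3$ | $1$ |

Each of the bins considered has weight at least 1, unless it consists of one item of weight $1/2$ and one of weight $1/3$. There is at most one such bin, since otherwise the two items of weight $1/2$ would have been packed together. It remains to show that every reference bin has weight at most $4/3$.

A reference bin cannot contain weights $1$ and $1/2$ together, or weights $1$ and $2/3$ together, or three weights $1/2$. For a resolved prediction, the actual sizes would sum to more than 1. Otherwise the maximum sizes would sum to more than $\frac32(1-y)\ge1+\frac32\varepsilon>r$.

Now count only items of positive weight, and use $r<13/12$. An item of weight 1 has at most one companion, so its bin has weight at most $4/3$. Any other bin has at most four items.

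- Two or fewer items have weight at most $4/3$.
- If one of three items has weight $2/3$, the other two have weight $1/3$, because $\frac12+\frac13+\frac14>r$. Any other three items have weight at most $\frac12+\frac12+\frac13$.
- Four items all have weight $1/3$, because $\frac13+\frac34>r$. ◀

From now on, fix $a\in(\sigma,\frac12]$. The next lemma provides a nearby threshold about which the prediction is unambiguous.

▶ **Lemma 5.** *From the prediction one can choose $\theta\in[a-\varepsilon,a)$ and set aside $O(\varepsilon N)$ items, so that in every consistent instance each remaining item satisfies*
$$x^+>\theta\Rightarrow x>\theta\qquad\text{and}\qquad x^+>1-\theta\Rightarrow x>1-\theta.$$
*If $a\ge\frac13+\varepsilon$, the last conclusion improves to $x>1-\theta+\eta$. If $a\ge\frac13+\varepsilon$ or the prediction is resolved, then $\theta\ge1/3$.*

**Proof.** If the prediction is resolved and $a<\frac13+\varepsilon$, take $\theta=1/3$ and set nothing aside.

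Otherwise consider the candidates $\theta=a-2j\eta$ for $1\le j\le\lfloor1/(2\varepsilon)\rfloor$. For a given candidate it suffices to set aside the items with
$$x^+\in(\theta,\theta+2\eta]\cup(1-\theta,1-\theta+2\eta].$$
These have $x^+>1/4$, and there are at most $4N$ items with that property. Each is set aside for at most two candidates. Averaging over the candidates proves the claim. ◀

The items set aside receive bins of their own, and we ignore them from now on. A remaining item is

- *small* if $x^+\le\theta$,
- a *core* item if $\theta<x^+\le1-\theta$, and
- *huge* if $x^+>1-\theta$.

Core and huge items are called *large*. A huge item fits with no other large item.

Let $\lambda$ be the number of large items and $h$ the number of huge items. Since $\theta>1/4$, we have $\lambda\le3N$. Define
$$S=\tfrac12\bigl(\lambda+\#\{\text{large }x:x^+>1-a\}\bigr),\qquad C=\tfrac12(\lambda+\beta),$$
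where $\beta$ is the number of large items of actual size greater than $1/2$. Then $\lambda\ge S\gtrsim S(a)$. Of these quantities, only $\beta$ and $C$ are unknown in advance.

Partition the small items into as few *bundles* as possible, each of total maximum size at most $\theta$. Let $u$ be the number of bundles. Every bundle fits with every core item. The next lemma is the only information about small items that our main algorithm needs.

▶ **Lemma 6.** *Let $t=1/a-2$. For both $D=S$ and $D=C$,*
$$u+(1-t)h\ \lesssim\ (1-t)(4N-2\lambda)+t(6N-2S-2D).$$
*In particular, if $a<\frac13+\varepsilon$, then $u+2S+2D\lesssim6N$.*

**Proof.** For a large item, let $i_1$ be the indicator of $x^+>1-a$. Let $i_2=i_1$ if $D=S$, and let $i_2$ be the indicator of $x>1/2$ if $D=C$. In every case $x^+\ge\theta+(\frac12-a)(i_1+i_2)$. The maximum sizes of the large items therefore sum to at least
$$V=\theta\lambda+(\tfrac12-a)(2S+2D-2\lambda).$$

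Small items of total maximum size $v$ need at most $2v/\theta+1$ bundles, since any two bundles of size at most $\theta/2$ can be merged. Using $\theta=a-O(\varepsilon)$ and $2/a=4+2t$, we obtain
$$u\le\frac{2(rN-V)}\theta+1\lesssim(4+2t)N-2\lambda-t(2S+2D-2\lambda).\tag{1}$$
The last expression equals the right-hand side of the lemma. If $a<\frac13+\varepsilon$, then $|1-t|=O(\varepsilon)$ and both claims follow.

Now let $a\ge\frac13+\varepsilon$. The small items in the reference bin of a huge item have total maximum size at most $r(\theta-\eta)\le\theta$, so they form one bundle. Each huge item contributes $\theta+1-2a\le1-\theta$ to $V$. The small items in the other $N-h$ reference bins thus have total maximum size at most
$$r(N-h)-V+h(1-\theta)\le rN-V-h\theta.$$
Bundling the two groups separately gives $u\le h+2(rN-V-h\theta)/\theta+1$. This improves (1) by $h\ge(1-t)h$. ◀

## 5 Upper Bounds

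We divide the core items by their actual sizes. A core item is *big* if $x>1/2$, *medium* if $1/3<x\le1/2$, and *light* if $x\le1/3$. Let $z$ be the number of light items. If $\theta\ge1/3$, then $z=0$.

Algorithm 1 gives every huge item its own bin. It also reserves a bin for every bundle, called a *host*. A host is *free* until it receives a core item. A big or medium item is *waiting* while it is alone in a bin that is not a host. Some light items are packed three to a bin, in *triple bins*. The algorithm maintains the nondecreasing counter
$$\pi=\#\{\text{non-host bins containing a medium item}\}+2\cdot\#\{\text{triple bins}\}.$$

For a target ratio $c\in\{4/3,7/5\}$, let
$$P=\lceil(\lambda-cN)_+\rceil,\qquad L=\lceil(2cN-\lambda-h-u)_+\rceil.$$
The algorithm starts in *phase 1*. It passes permanently to *phase 2* as soon as $\pi\ge P$ or $L$ big items are waiting. This may happen before the first item.

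**Algorithm 1** Treatment of a core item $x$.

```
 1: if x is light then
 2:     if π < P then put x in a triple bin, opening one only if none has room. END
 3:     else regard x as medium from now on
 4: if x is big then
 5:     if x fits with a waiting medium item then join any such item
 6:     else if phase 2 has begun and a host is free then enter that host
 7:     else open a new bin
 8: if x is medium then
 9:     if x fits with a waiting big item then join the largest such item
10:     else if phase 2 has begun and a medium item is waiting then
11:         join the largest waiting medium item
12:     else if π ≥ P and a host is free then enter that host
13:     else open a new bin
```

▶ **Lemma 7.** *Suppose that $\lambda\gtrsim cN$ and $\lambda+h+u\lesssim2cN$. Let $M$ be the number of bins in which Algorithm 1 packs a big and a medium item together. Then at least one of the following holds.*

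- **(a)** $\mathrm{ALG}\lesssim cN$.
- **(b)** $\mathrm{ALG}\lesssim\mathrm{OPT}+(\lambda-cN)/2$.
- **(c)** $\mathrm{ALG}\lesssim C-M/2-z/6$ *and* $\mathrm{OPT}\ge cN-(u+M+z)/2$.

**Proof.** The assumptions give $P\lesssim\lambda-cN$ and $h+u+L+P\lesssim cN$.

**Case 1: Phase 1 never ends, or some host stays free.** Then big items open bins only in phase 1, and the other core items open bins only while $\pi<P$. Consider the bins that are not hosts and hold no huge item. At most $L$ of them hold a waiting big item at the end of phase 1, which may be the end of the input. Each of the others increased $\pi$ at a moment when $\pi<P$. Hence $\mathrm{ALG}\le h+u+L+P$, which gives (a).

In the remaining cases, phase 2 is reached and every host receives a core item.

**Case 2: A medium item from phase 1 is still waiting at the end.** Let $m>1/3$ be the smallest such item. Because of $m$, no medium item opens a bin or enters a host in phase 2.

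Let $H$ consist of the huge items, the big items in hosts, and the big items that are waiting at the end of phase 1 or at any later time. None of them fits with $m$. Indeed, each of these big items either arrived while $m$ was waiting and joined no medium item, or was itself waiting when $m$ arrived.

A bin without an item of $H$ is either a triple bin or a bin that held a medium item at the end of phase 1. Let $T$ and $F$ be the numbers of these two kinds of bins. Each was counted in $\pi$ at a moment when $\pi<P$, so $F+2T\le P+1$.

Each of the $F$ bins contains an item of size at least $m$. This is clear if the bin contains a big item or a waiting medium item. Otherwise its first item was joined in line 11, when it was the largest waiting medium item. Let $G$ contain one such item from each of the $F$ bins. Lemma 3 yields
$$\mathrm{OPT}\ge(\mathrm{ALG}-T-F)+F/2\ge\mathrm{ALG}-(P+1)/2,$$
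which gives (b).

**Case 3: No medium item from phase 1 is waiting at the end.** In phase 2, a medium item opens a bin only if no other medium item is waiting. So at most one is waiting at the end.

**Case 3.1: At the end, $\pi\ge P$.** Every bin contains a large item. All but one of the non-host bins with a medium item contain two, and all but one of the triple bins contain three. Thus $\mathrm{ALG}\le\lambda-P+3$, which gives (a).

**Case 3.2: At the end, $\pi<P$.** All light items are in triple bins, and no medium item is in a host. Therefore
$$\mathrm{ALG}\le\beta+\frac{\lambda-\beta-z-M}2+\frac z3+2=C-\frac M2-\frac z6+2.$$
Phase 1 ended with a set $W$ of exactly $L$ waiting big items. By the definition of $L$, statement (c) follows once we show
$$2\,\mathrm{OPT}\ge\lambda+h+L-M-z.\tag{2}$$

Let $M_W\le M$ be the number of items of $W$ that are eventually joined by a medium item. If $M_W=L$, apply Lemma 3 with the huge items as $H$ and all big and medium items as $G$. This gives $2\,\mathrm{OPT}\ge\lambda+h-z$, and hence (2).

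Otherwise let $g$ be the smallest item of $W$ that is still waiting at the end. Let $X$ be the number of medium items that fit with $g$. Let $Y$ be the number of joined items of $W$ that have size at least $g$.

Consider a medium item that fits with $g$. If it arrived after $g$, line 9 placed it with a big item of size at least $g$. If it arrived before $g$, it was not waiting when $g$ arrived. Medium items are not paired with each other in phase 1, so it was then already packed with a big item, and that item is not in $W$. It follows that
$$X\le Y+M-M_W.$$

Let $H$ consist of the huge items and the items of $W$ of size at least $g$, so that $|H|=h+L-M_W+Y$. Let $G$ consist of the other big items and the medium items that do not fit with $g$. Then $|H|+|G|=\lambda-z-X$, and Lemma 3 gives
$$2\,\mathrm{OPT}\ge(\lambda-z-X)+(h+L-M_W+Y).$$
Together with the bound on $X$, this proves (2). ◀

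We now combine this with the bound on the number of bundles.

▶ **Lemma 8.** *If $S(a)>4N/3$ and $\theta\ge1/3$, then Algorithm 1 with $c=4/3$ satisfies $\mathrm{ALG}\lesssim\frac43\mathrm{OPT}$.*

**Proof.** We have $0\le t\le1$, $z=0$ and $\lambda\ge S\gtrsim4N/3$. Lemma 3, applied to the reference instance, gives $\lambda+h\le2N$. By Lemma 6 with $D=S$,
$$\lambda+h+u\lesssim(1-t)(4N-\lambda)+t(\lambda+h+6N-4S)\lesssim8N/3.$$
So Lemma 7 applies. Outcome (a) is sufficient. So is (b), because $(\lambda-4N/3)/2\le N/3$.

In outcome (c) we are done if $C\le\frac43\mathrm{OPT}$. Otherwise, $\lambda=2C-\beta$ and $\beta\le\mathrm{OPT}$ give
$$4N-2\lambda+2C=4N-2C+2\beta\le4N-\tfrac23\mathrm{OPT}\le10N/3.$$
Lemma 6 with $D=C$ now shows that
$$u+2C\lesssim(1-t)(4N-2\lambda+2C)+t(6N-2S)\lesssim10N/3.$$
Subtracting the two inequalities in (c), we conclude that
$$\mathrm{ALG}-\mathrm{OPT}\lesssim C+u/2-4N/3\lesssim N/3.$$
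Since $N\le\mathrm{OPT}$, the claim follows. ◀

▶ **Theorem 9.** *For resolved predictions and sufficiently small $\delta$, there is a deterministic algorithm with $\mathrm{ALG}\le(\frac43+O(\sqrt\delta))\,\mathrm{OPT}+O(1)$.*

**Proof.** Follow the plan of Lemma 4 if its first alternative holds or if $S(a)\le4N/3$. Otherwise Lemma 5 provides $\theta\ge1/3$, and Lemma 8 applies. ◀

For arbitrary predictions, the only case not yet covered is that $a$ is close to $1/3$. We split it according to the number of large items.

▶ **Lemma 10.** *If $a<\frac13+\varepsilon$, $S(a)>7N/5$ and $\lambda\le11N/5$, then Algorithm 1 with $c=7/5$ satisfies $\mathrm{ALG}\lesssim\frac75\mathrm{OPT}$.*

**Proof.** We have $\lambda\ge S\gtrsim7N/5$. Lemma 6 gives $u\lesssim2N/5$ and $u+2C\lesssim16N/5$.

A reference bin holds at most three large items. If one of them has $x^+>1-a$, there is at most one other, and that one has $x^+\le1-a$. So every reference bin contributes at most $3/2$ to $S$, and a bin with a huge item contributes 1. Hence $h\le3N-2S\lesssim N/5$. It follows that $\lambda+h+u\lesssim14N/5$, and Lemma 7 applies.

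Outcome (a) is sufficient. So is (b), because $(\lambda-7N/5)/2\le2N/5$. In outcome (c), put $y=M/2+z/6$. Then
$$\mathrm{OPT}\ge7N/5-u/2-3y\gtrsim C-3y-N/5.$$
Large items exceed $1/4$, so every bin of an optimal packing contributes at most 3 to $\lambda+\beta$. Thus $2C/3\le\mathrm{OPT}$, and
$$\mathrm{ALG}\lesssim C-y=\tfrac23C+\tfrac13(C-3y)\lesssim\mathrm{OPT}+\tfrac13(\mathrm{OPT}+N/5).$$
The last expression is at most $\frac75\mathrm{OPT}$. ◀

If there are more large items, then either many of them are light or OPT is much larger than $N$. The second algorithm exploits this. Call a large item

- *narrow* if $x^+\le\frac13+5\varepsilon$,
- *intermediate* if $\frac12<x^+\le\frac23-5\varepsilon$, and
- *wide* if $x^+>\frac23-5\varepsilon$.

Every light item is narrow. The algorithm reserves $J=\lceil N/5\rceil$ bins $R_1,\dots,R_J$. It also reserves a bin for each intermediate item, with a *seat* for one narrow item. To *pair* an item means to pack it into a separate sequence of bins, two items to a bin.

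**Algorithm 2** Treatment of an item $x$.

```
1: if x is small then use First Fit on bins reserved for small items
2: else if x is intermediate then use its reserved bin
3: else if x is wide then
4:     if x ≤ 2/3 and some R_i has no wide item and at most one light item
           then use the first such R_i, else open a new bin
5: else if x is light and some R_i has no light item then use the first such R_i
6: else if x is narrow and a seat is empty then take that seat
7: else if x is light and some R_i has no wide item and at most two light items
           then use the last such R_i
8: else pair x
```

▶ **Lemma 11.** *If $a<\frac13+\varepsilon$, $S(a)>7N/5$ and $\lambda>11N/5$, then Algorithm 2 satisfies $\mathrm{ALG}\lesssim\mathrm{OPT}+2N/5$.*

**Proof.** Charge 1 to every wide item and $1/2$ to every other large item. The total charge $S'$ is at least $S\gtrsim7N/5$. Let $y$ be the number of intermediate items and $v$ the total maximum size of the small items. Summing all maximum sizes gives $v+\frac23S'+\frac y6\lesssim N$, that is,
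$$S'+\tfrac32v+\tfrac y4\lesssim\tfrac32N.$$
In particular, $y\lesssim2N/5$.

More than $N/5$ reference bins contain three large items. All these items are narrow, since $\theta>\frac13-2\varepsilon$. If a seat stays empty, then every narrow item was placed in line 5 or 6, so at least $3N/5-J\gtrsim y$ seats were taken. The number of empty seats is therefore $\lesssim0$.

Call $R_i$ *full* if it ends with a wide and a light item, or with three light items. Call it *single* if it ends with one light item and nothing else. Let $F$ and $j$ count the full and the single bins. Their charges are $3/2$ and $1/2$, respectively. By line 7, at most one $R_i$ ends with two light items.

Every other bin with a large item has charge 1, apart from the bins with empty seats and at most one bin from line 8. The small items use $\lesssim3v/2$ bins. Hence
$$\mathrm{ALG}\lesssim S'+\tfrac32v+\tfrac{j-F}2\lesssim\tfrac32N-\tfrac y4+\tfrac{j-F}2.\tag{3}$$

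**Case 1: $j=0$.** If every $R_i$ has a light item, then $F\ge J-1$, and (3) gives $\mathrm{ALG}\lesssim7N/5$. Otherwise all light items were placed in line 5, so $F=z$. Lemma 3 gives $\mathrm{OPT}\ge(\lambda-z)/2>11N/10-F/2$, and the claim follows from (3).

**Case 2: $j>0$.** A single bin was available to line 4 at all times. So every wide item of size at most $2/3$ lies in a bin $R_i$ of smaller index, which is full by line 5. The single bin also ensures that no light item reached line 8. The light items and the wide items of size at most $2/3$ thus number at most $3F+j+y+2$ in total.

Apply Lemma 3 with the large items above $2/3$ as $H$ and the other large items above $1/3$ as $G$. This gives
$$\mathrm{OPT}\ge S'-(3F+j+y+2)/2.$$
Together with (3) and $F+j\le J$, we get
$$\mathrm{ALG}-\mathrm{OPT}\lesssim N/10+y/4+F+j\lesssim2N/5,$$
as claimed. ◀

▶ **Theorem 12.** *For arbitrary bounded predictions and sufficiently small $\delta$, there is a deterministic algorithm with $\mathrm{ALG}\le(\frac75+O(\sqrt\delta))\,\mathrm{OPT}+O(1)$.*

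**Proof.** Follow the plan of Lemma 4 if its first alternative holds or if $S(a)\le7N/5$. Otherwise use Lemma 8 if $a\ge\frac13+\varepsilon$, and Lemma 10 or Lemma 11 if $a<\frac13+\varepsilon$. All these choices depend only on the prediction. ◀

Our algorithms do not use the announced order of the items. They need only the multiset of intervals and the interval of the current item. This has a consequence for the classical problem.

▶ **Corollary 13.** *For every $\xi>0$, classical online bin packing has a deterministic algorithm with asymptotic competitive ratio at most $4/3+\xi$ whose number of advice bits depends only on $\xi$.*

The proof is in Appendix A.

## 6 Lower Bounds

Both constructions choose sizes adaptively. Fix a base size $b<1/2$ and a small $\gamma>0$. The adversary maintains an open interval, initially $(0,\gamma)$, with midpoint $e$. An *adaptive medium item* has size $b+e$, and an *adaptive big item* has size $1-b-e$. Call an item an *opener* if the algorithm puts it into an empty bin.

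- After a medium opener or a big non-opener, the adversary keeps the lower half of the interval.
- After a medium non-opener or a big opener, it keeps the upper half.

Consequently, a medium opener fits with no later adaptive big item, while a medium non-opener fits with all of them. The same holds with the words "medium" and "big" exchanged.

The bound $4/3$ is due to Gehnen and Usdenski [10]. We include a short proof to show that it holds for resolved predictions.

▶ **Theorem 14.** *For every $\delta>0$, no deterministic algorithm is $c$-competitive with $c<4/3$, even for resolved predictions.*

**Proof.** Let $b=2/5$. Announce $2m$ intervals $[b,b+\gamma]$, followed by $m$ intervals $[1-b-\gamma,1-b]$. For small $\gamma$, this is a resolved prediction. Present all items adaptively.

The algorithm opens $f\ge m$ bins for the medium items. No big item fits into any of them, so $\mathrm{ALG}=m+f$. The $2m-f\le m$ medium non-openers fit with the big items, so $\mathrm{OPT}\le m+\lceil f/2\rceil$. Since $(m+f)/(m+f/2)\ge4/3$, letting $m$ grow proves the claim. ◀

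Theorems 9 and 14 determine the limit for resolved predictions. We now show that arbitrary predictions are harder. Informally, the algorithm must keep light items alone in their bins, in the hope of adding big items to them. If it adds big items early, it may waste the ones that would have fitted with medium items. If it delays, the remaining items announced near $2/3$ may turn out to be too large.

▶ **Theorem 15.** *For every $\delta>0$, no deterministic algorithm for arbitrary bounded predictions is $c$-competitive with $c<97/72$.*

**Proof.** Let $\rho=97/72$, and suppose that an algorithm is $c$-competitive with $c<\rho$. All numbers of items and bins below are measured in units of a large even integer $m$. Each bound $\mathrm{OPT}\le U$ that we derive holds up to one bin and has $U\ge36$. For sufficiently large $m$, it therefore implies $\mathrm{ALG}<\rho U$.

Let $b=1/3$, $I=[\frac13-3\gamma,\frac13+\gamma]$ and $I'=[\frac23-\gamma,\frac23+3\gamma]$. Choose $\gamma<1/100$ small enough that both intervals are allowed. The prediction is
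$$\underbrace{I,\dots,I}_{44},\ \underbrace{I',\dots,I'}_{11},\ \underbrace{I,\dots,I}_{14},\ \underbrace{I',\dots,I'}_{14}.$$
Give *level* 1 to the items from $I$ and level 2 to those from $I'$. The total level is 108, and a bin has level at most 3.

The adversary presents 11 light items of size $\frac13-2\gamma$. The algorithm packs them into $11-w$ bins, where $0\le w\le22/3$. Next come 33 adaptive medium items, of which $f_1$ are openers. Put $d_1=(f_1-22)_+$. The algorithm must be competitive on each of the four continuations below.

**Continuation 1: All remaining items have size $\frac13-3\gamma$ or $\frac23+3\gamma$.** None of the 25 larger items fits into an existing bin, so $\mathrm{ALG}\ge36-w+f_1$.

Offline, the 14 new smaller items go with larger ones. The 33 medium items are paired, and 11 of the pairs take a light item each. Thus $\mathrm{OPT}\le41.5$. Since $41.5\rho<55.91$, we obtain
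$$d_1\le(w-2.09)_+.\tag{4}$$

The other three continuations begin with 11 adaptive big items and 14 adaptive medium items. At this point, define the following quantities.

- $s$ is the number of big non-openers.
- $f$ is the number of openers among all 47 medium items.
- $k$ is the number of bins that contain one medium item and nothing else.

Put $d_2=f-s-22$. No bin contains both a big and a medium item yet, because the earlier of the two would have been an opener. Hence each of the other $f-k$ bins opened by medium items contains two medium items. This gives $2f-k\le47$, and so
$$d_2\le(3+k)/2.\tag{5}$$

We will use the following offline packing. Suppose that all but $d$ of the 25 items from $I'$ can be matched to distinct medium items with which they fit. Pair the remaining $22+d$ medium items, and add a light item to 11 of the pairs. This shows that
$$\mathrm{OPT}\le36+d/2.\tag{6}$$
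Each of the $11-s$ big openers fits with the $33-f_1$ medium non-openers that preceded it. Each of the $s$ big non-openers fits with these and also with the last 14 medium items, that is, with $47-f_1$ items in all.

**Continuation 2: The last 14 items have size $\frac23-\gamma$.** They fit with all medium items. The sets of partners described are nested, so matching the most constrained items first achieves $d\le d_1$.

A bin of level 3 either contains a light item or is one of the $k$ bins above. Hence $2\,\mathrm{ALG}\ge108-(11-w)-k$. As $72\rho=97$, inequality (6) implies
$$w-k<\rho d_1.\tag{7}$$

**Continuation 3: The last 14 items are adaptive big items.** They fit with the $47-f$ medium non-openers. The sets of partners are again nested, with sizes $33-f_1\le47-f\le47-f_1$. Matching the most constrained items first achieves
$$d\le\max\{0,\ (11-s)-(33-f_1),\ (25-s)-(47-f),\ 25-(47-f_1)\}=\max(d_1,d_2).$$
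Now only bins with a light item can reach level 3, and the $k$ bins stay at level 1. Hence $2\,\mathrm{ALG}\ge108-(11-w)+k$, and
$$w+k<\rho\max(d_1,d_2).\tag{8}$$

Suppose that $d_2\le d_1$. Adding (7) and (8) gives $w<\rho d_1$. By (4) this forces $w>2.09\cdot97/25>22/3$, which is impossible. Therefore $w+k<\rho d_2$.

With (5) and $\rho<2$, it follows that $w<3\rho/2<2.09$. So $d_1=0$ by (4). Then (7) gives $k>w$, and consequently $d_2>(w+k)/\rho\ge w$.

**Continuation 4: The last 14 items have size $\frac23+3\gamma$.** Each needs a new bin, so
$$\mathrm{ALG}=(11-w)+f+(11-s)+14=58+d_2-w>58.$$
Since $d_1=0$, we have $33-f_1\ge11$, so the first 11 big items can all be matched. Inequality (6) with $d=14$ gives $\mathrm{OPT}\le43$. But $43\rho<58$, a contradiction. ◀

## 7 Open Problems

We have not determined the limit of the optimal ratio for arbitrary predictions. It lies in $[97/72,\,7/5]$, and we do not expect either endpoint to be tight. By Lemmata 4 and 8, any limiting ratio above $4/3$ must come from predictions for which $S(a)>4N/3$ at a value $a$ close to $1/3$.

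For resolved predictions, it is open whether the term $O(\sqrt\delta)$ can be removed for small $\delta$. This would give a plateau like the one in the simple knapsack problem [9]. Finally, both lower bounds rely on an adaptive adversary, so randomized algorithms may do better.

## A Additional Proofs

**Proof of Corollary 13.** It suffices to obtain the ratio $4/3+O(\xi)$ for small $\xi$.

*Removing tiny items.* Pack the items of size at most $\xi^2$ by Next Fit into containers of capacity $\xi$. When a container is opened, treat it as an arriving item of size $\xi$. Let $n'$ and $\mathrm{OPT}'$ be the length and the optimum of the resulting instance.

Every container but the last is filled to a fraction of at least $1-\xi$. Add the containers greedily to an optimal packing of the other items. Either no new bin is needed, or all bins but one have load above $1-\xi$. Hence $\mathrm{OPT}'\le(1+O(\xi))\mathrm{OPT}+O(1)$. Also $n'\le\mathrm{OPT}'/\xi^2$.

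*The advice.* Partition $(\xi^2,1]$ into $k=k(\xi)$ intervals. Each has endpoints in ratio at most $r=1+\xi^2$ and lies inside one of the three ranges of Definition 2. Let $n_j$ be the number of items in interval $j$. Let $U$ be the largest power of two not exceeding $\max(1,\xi^3n'/k)$, and let $p=\lceil\log_2\xi^{-3}\rceil$.

The advice consists of the numbers $m_j=\lceil n_j/U\rceil\le2k/\xi^3+1$ and the residue $e=(\log_2U)\bmod p$. Its length depends only on $\xi$.

*The algorithm.* Run trials with $U'=2^e,2^{e+p},2^{e+2p},\dots$. Each trial uses fresh bins and runs the algorithm of Theorem 9 on a prediction with $m_jU'$ copies of interval $j$. An arriving item is identified with an unused copy of its interval. If there is none, the item is passed to the next trial. The trial with $U'=U$ is never abandoned.

*The cost.* The trials before it process at most $2\cdot2^{-p}(n'+kU)=O(\xi\,\mathrm{OPT}'+k)$ items, and use at most that many bins.

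The input of the trial with $U'=U$ can be extended to a consistent instance. To do so, append the items processed earlier and at most $kU\le\xi\,\mathrm{OPT}'+k$ dummy items. The extended instance has optimum at most $(1+\xi)\mathrm{OPT}'+k$, and the algorithm uses no more bins on a prefix than on the whole instance. Theorem 9, with $\varepsilon=\xi$, now bounds the total cost by $(4/3+O(\xi))\mathrm{OPT}+O(k)$. ◀
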